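# Convex Stochastic Dominance in Bayesian Localization and Filtering of Vector States

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a scalar state is observed in additive log-concave noise, reducing the dispersion of the noise increases the conditional mean in the convex order for every prior, even if Blackwell dominance fails. This paper studies states in $\mathbb R^d$, $d\ge2$. The direct extension is false: if both noises have independent log-concave components, convex dominance for all priors is equivalent to Blackwell dominance. Nevertheless, convex dominance is strictly weaker than Blackwell dominance in every dimension. Uniform noise on an ellipsoid, with covariance $\Sigma$, dominates Gaussian noise with covariance $50\Sigma$, for every prior with finite mean and every number of observations. The factor 50 cannot be reduced below $e/2-o(1)$ as $d\to\infty$. Uniform noise on any strongly convex body dominates isotropic Gaussian noise of large enough variance, whereas uniform noise on a polytope dominates no Gaussian noise. The proofs rest on a comparison principle for measures that change sign across a hyperplane.

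## I. Introduction

An unknown vector $X\in\mathbb R^d$ with prior $\pi$ is measured repeatedly by one of two sensors,
$$Y^{(u)}_k=X+W^{(u)}_k,\qquad u\in\{1,2\},\quad k=1,2,\dots,$$
where the noise is i.i.d. and independent of $X$. Let $m_u=\mathbb E\{X\mid Y^{(u)}_{1:k}\}$ be the conditional mean estimate. We ask when
$$\mathbb E\,\phi(m_1)\le \mathbb E\,\phi(m_2)\quad\text{for all convex }\phi:\mathbb R^d\to\mathbb R,\text{ all priors and all }k. \tag{1}$$
This *convex dominance* orders the error covariance matrices of two optimal estimators without computing either of them.

The classical sufficient condition is Blackwell dominance [2]. For additive noise it holds exactly when noise 1 is distributed as noise 2 plus an independent term [3], [4]. This is very restrictive. By Cramér's theorem [5], Gaussian noise is never Blackwell dominated by non-Gaussian noise, however small.

For $d=1$ much more is true. Krishnamurthy [1], building on [6]–[8], obtains (1) whenever both noises are log-concave and noise 2 is less dispersed. For example, uniform noise on an interval dominates any sufficiently wide Gaussian noise. The restriction to scalar states is the first limitation listed in [1], which leaves the multivariate case open.

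The obvious extension would impose the scalar hypotheses on each coordinate. Our first result shows that this gives nothing new.

**Theorem 1 (Informal).** *Let $d\ge2$. If both noises have independent log-concave components, then (1) holds if and only if Blackwell dominance holds.*

One might conclude that convex dominance without Blackwell dominance is a one-dimensional phenomenon. Our main result shows otherwise.

**Theorem 2 (Informal).** *For every $d\ge 2$, (1) holds when noise 2 is uniform on an ellipsoid and noise 1 is Gaussian with 50 times its covariance. No factor below $e/2$ works for large $d$.*

Thus the two natural generalizations of an interval, the cube and the ball, behave in opposite ways. The next result traces the difference to curvature.

**Theorem 3 (Informal).** *Let $d\ge2$, and let noise 2 be uniform on a convex body $K$. If $K$ is strongly convex, (1) holds against isotropic Gaussian noise of large enough variance. If $K$ has a facet, (1) fails against every Gaussian noise.*

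The mechanism is as follows. Suppose the prior lies in a thin slab around a hyperplane. A noisy sensor can hardly see the coordinate across the slab, but a convex function can magnify it. That coordinate can encode any function of position within the hyperplane. Hence (1) forces a comparison for *every* signed measure on a hyperplane.

For $d=1$ a hyperplane is a point, and this requirement is empty. For $d\ge2$ it is severe. All sections of a cube parallel to a face are the same, so there are patterns to which all of them are blind. The sections of a ball have different radii, and together they miss nothing.

*Limitations.* We treat additive noise, and either a static state or a single filter update. The best constant in Theorem 2 is not determined. In Theorem 3 the variance threshold depends on $K$, and bodies that are neither strongly convex nor have a facet are not covered. The negative results concern the convex order and do not assert that the total mean square error is reversed.

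*Related Works.* Lehmann [6] introduced the comparison of scalar location experiments by dispersion. Convex dominance of conditional means is the integral precision order of [7]; see also [8]. Later extensions of Lehmann's order allow richer decision problems or multidimensional signals [9]–[11], but keep an ordered state and monotonicity assumptions; see [12] for a recent account.

Comparison through $L^1$ norms of signed mixtures is the classical comparison by two-decision problems [13], studied recently as a linear convex order in [14]. Our Lemma 5 is an inequality of this type. The main step here goes in the other direction. Lemma 6 derives the full multivariate convex order from an estimate for two-decision problems that need only hold up to a constant. We know of no earlier pair of noise densities on $\mathbb R^d$, $d\ge2$, that satisfies (1) without Blackwell dominance.

Two classical devices are also used: Skorokhod's idea of representing a law by stopped Brownian motion, and contour shifting with a smooth cutoff, as for almost analytic extensions [15].

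*Organization.* Sec. II states the results and the two comparison lemmas behind them. Sec. III gives examples. The main proofs are in the appendices.

## II. Convex Dominance for Vector States

### A. Localization and Filtering Models

Sensor 1 has noise density $q$ and sensor 2 has noise density $p$. Priors are arbitrary probability measures on $\mathbb R^d$ with finite mean. We write $\gamma_t$ for the $N(0,tI)$ density, $B_R$ for the ball of radius $R$ about the origin, and $*$ for convolution.

**Definition 1.** We write $p\succeq q$ if (1) holds with $k=1$ for every prior and every convex $\phi$.

This relation is transitive. It is unchanged by translating either noise, or by applying one invertible linear map to both. By Jensen's inequality, $p\succeq\kappa*p$ for every probability measure $\kappa$.

A convex body is a compact convex set with nonempty interior. A *facet* is a face of dimension $d-1$. For a unit vector $\theta$, let $w(\theta)$ maximize $\theta\cdot w$ over $K$. The body is *strongly convex* if, for some $\alpha>0$,
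$$\theta\cdot(w(\theta)-w)\ge\alpha|w-w(\theta)|^2\qquad\text{for all }w\in K,\ |\theta|=1. \tag{2}$$
Every body with a $C^2$ boundary of positive curvature satisfies (2).

### B. Main Results

**Theorem 1 (Independent components).** *Let $d\ge2$, $p(x)=\prod_j f_j(x_j)$ and $q(x)=\prod_j g_j(x_j)$. Assume that each Fourier transform $\hat f_j$ is nonzero almost everywhere. Then $p\succeq q$ if and only if $q=\kappa*p$ for a probability measure $\kappa$.*

The assumption holds for log-concave $f_j$, since $\hat f_j$ is then real analytic.

**Theorem 2 (Dimension-free dominance).** *Let $d\ge2$ and let $N\ge d+2$ be an integer. Let*
$$p(x)\propto(1-|x|^2)^{(N-d-2)/2},\qquad |x|<1,$$
*be the density of the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^N$. Its covariance is $I/N$, and $N=d+2$ gives the uniform density on $B_1$.*

1. *$p\succeq\gamma_t$ for all $t\ge 50/N$.*
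2. *For $N=d+2$, $p\succeq\gamma_t$ implies $Nt\ge e/2-o(1)$ as $d\to\infty$.*

**Theorem 3 (Curved and flat boundaries).** *Let $d\ge2$, and let $p$ be uniform on a convex body $K$.*

1. *If $K$ is strongly convex, then $p\succeq\gamma_t$ for all sufficiently large $t$.*
2. *If $K$ has a facet, then $p\succeq q$ fails for every Gaussian density $q$.*

By Cramér's theorem, none of the dominances in Theorems 2 and 3 is a Blackwell dominance.

**Corollary 4 (Global dominance and filtering).** *If $p\succeq q$, then (1) holds for all $k$. If the prior has a finite second moment, then*
$$\mathbb E\{(X-m_2)(X-m_2)'\}\le\mathbb E\{(X-m_1)(X-m_1)'\}$$
*in the positive semidefinite order. The same conclusions hold for one update of the optimal filter from a common predicted distribution with these moments, using any number of conditionally independent measurements of the current state.*

*Proof.* We use the standard argument of replacing the $k$ observations one at a time. Given the other $k-1$ observations, the posterior has a finite mean almost surely, and the remaining noise is still independent of $X$. Definition 1 applies to this posterior, and averaging proves (1). The choice $\phi(m)=(\theta\cdot m)^2$ gives the matrix inequality. A filter update is localization with the predicted distribution as prior. ∎

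### C. Single Crossing Across a Hyperplane

The following notion takes the place of scalar single crossing.

**Definition 2.** A finite signed measure $c$ on $\mathbb R^d$ is *split* if there is a hyperplane $H$ such that $c$ is nonnegative on one open side of $H$ and nonpositive on the other. There is no condition on $H$ itself.

**Lemma 5 (Necessary condition).** *If $p\succeq q$, then $\|c*q\|_1\le\|c*p\|_1$ for every split $c$.*

*Moreover, let $1\le n<d$ and write $p_v=p(\cdot,v)$, $q_v=q(\cdot,v)$ for $v\in\mathbb R^{d-n}$. Then every real trigonometric polynomial $a$ on $\mathbb R^n$ satisfies*
$$\int\mathcal M|a*q_v|\,dv\le\int\mathcal M|a*p_v|\,dv, \tag{3}$$
*where $\mathcal M$ is the limit of averages over large cubes.*

**Lemma 6 (Sufficient condition).** *Let $p$ be bounded. Suppose that $q=\kappa*p+\eta$, where $\kappa,\eta\in L^1$ and $\eta$ is bounded and continuous. Suppose also that a function $\psi\ge0$ satisfies*
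$$|c*\eta|\le\psi*|c*p|\quad\text{everywhere, for every split }c, \tag{4}$$
$$\psi+\psi*p\le\kappa+\eta. \tag{5}$$
*Then $p\succeq q$.*

Lemma 6 begins with an approximate Blackwell factorization. Adding the noise $\kappa$ to sensor 2 causes decision errors, and their cost pays for the remainder $\eta$. Only two decisions are compared at a time, and the difference of two affine payoffs changes sign across a hyperplane. This is why split measures suffice.

## III. Examples

**Example 1. Quantization noise.** Let the two noises be uniform on $[0,1]^d$ and $[0,L]^d$, with $L\ge1$. For $d=1$ the smaller noise always dominates. For $d\ge2$, Theorem 1 shows that it dominates exactly when $L$ is an integer. Indeed, a factorization requires the Fourier transform of the larger interval to vanish at $2\pi$, and for integer $L$ the larger cube is tiled by unit cubes.

**Example 2. Ellipsoidal error bounds.** Suppose a position sensor has an error that is uniform on an ellipsoid, with covariance $\Sigma$. By Theorem 2 and Corollary 4, its optimal estimate is at least as accurate in every direction as that of a sensor with $N(0,50\Sigma)$ error. This holds for every prior with finite second moment and every sample size.

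Now replace the ellipsoid by an arbitrarily close polytope. By Theorem 3, convex dominance fails against every Gaussian sensor. Since polytopes and strongly convex bodies are both dense among convex bodies, each behavior occurs arbitrarily near any given body.

**Example 3. Controlled sensing.** Consider a discounted POMDP whose uncontrolled Markov chain has $d+1$ states, located at affinely independent points of $\mathbb R^d$. At each time one chooses between sensors 1 and 2, where $p\succeq q$.

The belief is an affine function of the conditional mean. So the value function is the restriction of a convex function of that mean, and the continuation value is at least as large under sensor 2. Hence sensor 2 is optimal whenever it is myopically optimal. For $d=1$ this is the two-state bound of [1].

The same observation shows that the sensor in Theorem 2 Blackwell dominates the Gaussian sensor on *every* such set of $d+1$ states, although it does not do so on $\mathbb R^d$.

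## IV. Discussion

The scalar theory of [1] cannot be extended coordinate by coordinate beyond Blackwell dominance. Its uniform-versus-Gaussian comparison does extend to strongly convex bodies, and for ellipsoids the required covariance ratio is bounded independently of the dimension.

Two questions remain. The first is the best ratio for the ball, which lies between $e/2-o(1)$ and 50. The second is how much curvature is needed, between strong convexity and a facet.

## Appendix A. Proofs of Lemmas 5 and 6

A convex function on $\mathbb R^d$ is an increasing limit of maxima of finitely many affine functions. By monotone convergence it suffices to treat $\phi=\max_{j\le J}\ell_j$, where the $\ell_j$ are affine. We may assume that their slopes are distinct. Bayes' formula gives, for one observation with noise density $p$,
$$\mathbb E\,\phi(m)=U_p:=\int\max_j\big((\ell_j\pi)*p\big)(z)\,dz. \tag{6}$$

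**Proof of Lemma 5.** By truncation, assume that $c\ne0$ has compact support. Choose $\ell(x)=\theta\cdot x-h$, with $|\theta|=1$, so that $c^+$ is carried by $\{\ell\ge0\}$ and $c^-$ by $\{\ell\le0\}$.

Translate $c^+$ by $\epsilon\theta$ and $c^-$ by $-\epsilon\theta$, and call the resulting signed measure $c_\epsilon$. The measure $\pi=|c_\epsilon|/|\ell|$ is finite and compactly supported, and $\ell\pi=c_\epsilon$. Normalize $\pi$ and use (6) with $\phi=|\ell|$. This gives $\|c_\epsilon*q\|_1\le\|c_\epsilon*p\|_1$. Let $\epsilon\to0$ and use continuity of translation in $L^1$.

For (3), let $Q_R=[-R,R]^n$. The measure $a\mathbf 1_{Q_R}dx\otimes\delta_0$ lies in a hyperplane, so it is split. Also
$$\|(a\mathbf 1_{Q_R})*p_v-\mathbf 1_{Q_R}(a*p_v)\|_1\le\|a\|_\infty\int p_v(u)\,|Q_R\,\triangle\,(Q_R+u)|\,du .$$
After integration over $v$, the right side is $o(|Q_R|)$ by dominated convergence. The same holds for $q$. Divide the first assertion by $|Q_R|$ and let $R\to\infty$. ∎

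**Proof of Lemma 6.** Let $j(y)$ be the first index attaining $\max_j((\ell_j\pi)*q)(y)$. For $f\in L^1$ put
$$V(f)=\int\big((\ell_{j(y)}\pi)*f\big)(y)\,dy.$$
Then $V$ is linear and $V(q)=U_q$. Write $a_j=(\ell_j\pi)*p$, and define the regret
$$r(z,y)=\max_j a_j(z)-a_{j(y)}(z)\ge0 .$$
Since $r(z,y)\le2\sum_j|a_j(z)|$, all integrals below converge absolutely.

We have $q=(\kappa+\eta)*p+(\eta-\eta*p)$ and $\int(\kappa+\eta)=1$. Hence
$$V\big((\kappa+\eta)*p\big)=U_p-\iint(\kappa+\eta)(y-z)\,r(z,y)\,dz\,dy. \tag{7}$$
A change of variable gives
$$V(\eta-\eta*p)=\iint p(h)\,(c_{y,h}*\eta)(y)\,dy\,dh,\qquad c_{y,h}=(\ell_{j(y)}-\ell_{j(y+h)})\pi .$$
The measure $c_{y,h}$ is split, and
$$|c_{y,h}*p(z)|=|r(z,y)-r(z,y+h)|\le r(z,y)+r(z,y+h).$$
Therefore (4) yields
$$V(\eta-\eta*p)\le\iint(\psi+\psi*p)(y-z)\,r(z,y)\,dz\,dy.$$
Add this to (7) and apply (5). The result is $U_q\le U_p$. ∎

## Appendix B. Proof of Theorem 1

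Sufficiency was noted after Definition 1. For necessity, fix a coordinate and write $f=f_j$, $g=g_j$. Since $d\ge2$, we may apply (3) along that coordinate axis. The other factors integrate to one, so
$$\mathcal M|a*g|\le\mathcal M|a*f|$$
for every real trigonometric polynomial $a$ on $\mathbb R$.

Put $u=\hat g/\hat f$, where $\hat f(\xi)=\int e^{-i\xi x}f(x)dx$. Take $\xi_1,\dots,\xi_n$ such that no difference $\xi_k-\xi_l$ is a zero of $\hat f$. For $\beta_1,\dots,\beta_n\in\mathbb C$, the polynomial
$$a(x)=\sum_{k,l}\beta_k\bar\beta_l\,\frac{e^{i(\xi_k-\xi_l)x}}{\hat f(\xi_k-\xi_l)}$$
is real, and $a*f=|\sum_k\beta_ke^{i\xi_kx}|^2\ge0$. Consequently
$$\mathcal M|a*g|\le\mathcal M(a*f)=\mathcal M a=\mathcal M(a*g).$$
The trigonometric polynomial $a*g$ is therefore nonnegative. Evaluating it at zero gives
$$\sum_{k,l}\beta_k\bar\beta_l\,u(\xi_k-\xi_l)\ge0.$$
In particular $|u|\le1$ wherever it is defined.

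Let $\beta$ be continuous with compact support. Take the $\xi_k$ independent and uniform on an interval containing that support, and put $\beta_k=\beta(\xi_k)$. Almost surely no difference is a zero of $\hat f$. Take expectations, divide by $n^2$ and let $n\to\infty$ to get
$$\iint u(\xi-\xi')\beta(\xi)\overline{\beta(\xi')}\,d\xi\,d\xi'\ge0 .$$
A bounded measurable function with this property agrees almost everywhere with the Fourier transform of a finite positive measure $\kappa_j$. This is Bochner's theorem for functions of positive type [16, Chs. 3–4].

By continuity, $\hat g=\hat\kappa_j\hat f$ everywhere, and evaluation at zero shows that $\kappa_j$ has mass one. Take $\kappa=\kappa_1\otimes\dots\otimes\kappa_d$. ∎

## Appendix C. Proof of Theorem 2

Put $\nu=(N-d-2)/2$. Let $F(u)=u^\nu$ for $u>0$ and $F(u)=0$ for $u\le0$, so that $F$ is nondecreasing. Write $P_\rho(x)=F(\rho^2-|x|^2)$ and $p=AP_1$, where $A$ is the normalizing constant.

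### A. Single crossing of spheres

**Lemma 7.** *Let $c$ be split by a hyperplane with unit normal $\theta$. Then, for every $y$,*
$$\int_0^1|c*P_\rho(y)|\,\rho\,d\rho\le\int_{-2}^2|c*P_1(y+v\theta)|\,dv .$$

*Proof.* Translate so that $y=0$. Changing the signs of $\theta$ and $c$ if necessary, assume that $c\ge0$ on $\{\theta\cdot x>h\}$ and $c\le0$ on $\{\theta\cdot x<h\}$, with $h\ge0$. The key identity is
$$1-|x-v\theta|^2=\rho^2-|x|^2+2v(\theta\cdot x-h)\qquad\text{if } v^2-2vh=1-\rho^2. \tag{8}$$

First let $h<\rho<1$. The condition in (8) has roots $v_\pm=h\pm\sqrt{h^2+1-\rho^2}$, with $v_-<0<v_+$. Since $F$ is nondecreasing, $P_1(x-v\theta)-P_\rho(x)$ has the weak sign of $v(\theta\cdot x-h)$ for $v=v_\pm$, and it vanishes on the hyperplane. Hence
$$c*P_1(v_-\theta)\le c*P_\rho(0)\le c*P_1(v_+\theta).$$
As $\rho$ varies, $v_-$ runs monotonically through $(h-1,0)$ and $v_+$ through $(2h,h+1)$. On both branches $\rho|d\rho|=|v-h||dv|\le|dv|$.

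Next let $\rho<\min(h,1)$, and put $v=\rho-1$. Identity (8), with $h$ replaced by $\rho$, shows that $P_\rho\le P_1(\cdot-v\theta)$. Both functions vanish outside $\{\theta\cdot x<\rho\}$, where $c\le0$. So $|c*P_\rho(0)|\le|c*P_1(v\theta)|$. Here $v$ runs through $(-1,\min(h,1)-1)$, and $\rho\,d\rho\le dv$.

The ranges of $v$ are disjoint subsets of $[-2,2]$. Adding the three bounds proves the lemma. ∎

### B. Proof of Statement 1

Set $t=30/N$ and $s=20/N$. It suffices to prove $p\succeq\gamma_{t+s}$.

Let $Z$ be standard Brownian motion in $\mathbb R^N$ started at zero, and let $T$ be its exit time from the unit ball. Optional stopping gives $\mathbb ET=1/N$. By rotational invariance, $Z_T$ is uniform on the unit sphere and independent of $T$. Likewise, given $|Z_t|=\rho$ and $T>t$, the point $Z_t$ is uniform on the sphere of radius $\rho$. Its first $d$ coordinates then have density $A\rho^{2-N}P_\rho$.

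Decompose the law of the first $d$ coordinates of $Z_t$ according to whether $T<t$. The strong Markov property gives
$$\gamma_t=\mathbb E\{\gamma_{t-T};\,T<t\}*p+\eta_0,\qquad \eta_0=\int_0^1A\rho^{2-N}P_\rho\ \mathbb P(|Z_t|\in d\rho,\ T>t).$$
The density of $|Z_t|$ is at most $\Lambda\rho^{N-1}$, where, by Stirling's lower bound,
$$\Lambda=\frac{2}{(2t)^{N/2}\Gamma(N/2)}\le\sqrt{\frac N\pi}\Big(\frac e{30}\Big)^{N/2}.$$
For split $c$, Lemma 7 therefore gives
$$|c*\eta_0(y)|\le\Lambda\int_{-2}^2|c*p(y+v\theta)|\,dv. \tag{9}$$

Convolving the decomposition with $\gamma_s$, we obtain $\gamma_{t+s}=\kappa*p+\eta$, where
$$\kappa=\mathbb E\{\gamma_{t+s-T};\,T<t\},\qquad \eta=\gamma_s*\eta_0\ge0 .$$
By (9), condition (4) holds with $\psi(x)=4\Lambda\sup_{|a|\le2}\gamma_s(x+a)$. Since $p$ is supported in $B_1$,
$$\psi+\psi*p\le8\Lambda G,\qquad G(x):=\sup_{|a|\le3}\gamma_s(x+a).$$

It remains to bound $\kappa$ from below. For $s'>s$, the Cauchy–Schwarz inequality gives $|x|^2/s'\le|x+a|^2/s+|a|^2/(s'-s)$. Hence
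$$G\le(s'/s)^{d/2}\,e^{9/(2(s'-s))}\,\gamma_{s'} .$$
By Markov's inequality, $\mathbb P(T\le2/N)\ge1/2$. On this event, $s'=t+s-T$ satisfies $s'/s\le5/2$ and $s'-s\ge28/N$. Using $d\le N-2$, we get
$$G\le2\,(5/2)^{N/2-1}e^{9N/56}\,\kappa .$$
Thus (5) follows from
$$16\Lambda(5/2)^{N/2-1}e^{9N/56}\le6.4\sqrt{\frac N\pi}\Big(\frac{e^{37/28}}{12}\Big)^{N/2}\le6.4\sqrt{\frac N\pi}\;3^{-N/2}<1.$$
The last bound is below $0.81$ at $N=4$ and decreases with $N$. Lemma 6 completes the proof. ∎

### C. Proof of Statement 2

Put $n=d-1$ and apply (3) with $a(x)=\cos(\xi x_1)$, $\xi>0$.

The section of the unit ball at height $v$ is an $n$-dimensional ball of radius $\rho=\sqrt{1-v^2}$. Let $\omega_n$ be the volume of the unit ball in $\mathbb R^n$. Convolution with $p_v$ multiplies $a$ by
$$\frac{\omega_n}{\omega_d}\,\rho^{n}\,\Gamma(n/2+1)\Big(\frac2{\rho\xi}\Big)^{n/2}J_{n/2}(\rho\xi).$$
The Bessel function satisfies $|J_{n/2}|\le1$, and an inscribed double cone shows that $\omega_n/\omega_d\le d/2$. So (3) implies
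$$e^{-t\xi^2/2}\le d\,\Gamma(n/2+1)(2/\xi)^{n/2}.$$
Choose $\xi=n/\sqrt e$. By Stirling's formula, the right side is $\exp(-n/4+O(\log n))$. Hence $tn\ge e/2-O((\log n)/n)$. ∎

## Appendix D. Proof of Theorem 3, Statement 1

Rescale so that $K\subset B_1$. Let $W$ be uniform on $K$. The positive constants $C,C_1,R,\delta$ depend only on $K$, and $C$ may change from line to line.

### A. Inversion on a hyperplane

**Lemma 8.** *There are $C,R$ such that every split $c$ satisfies*
$$|c*\gamma_1|\le C\,\gamma_1*\mathbf 1_{B_R}*|c*p| .$$

*Proof.* We first prove a local bound. If $f$ is supported in $B_1$ and $\|f\|$ denotes its $C^{2d+1}$ norm, then
$$\Big|\int f\,dc\Big|\le C\|f\|\int_{B_R}|c*p|. \tag{10}$$
Choose coordinates $x=(x',x_d)$ in which $c$ is split by $H=\{x_d=h\}$, with $c\ge0$ above $H$. For bounded $b$ put $Sb(x)=\mathbb E\,b(x+W)$, so that $\int Sb\,dc=\int b\,(c*p)$.

*Step 1: mass away from $H$.* Fix $R_0$. Let $\tilde W$ be an independent copy of $W$, let $g=\mathbf 1_{B_{R_0+2}}$, and set
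$$b(z)=\mathbb E\{(z_d-h-\tilde W_d)\,g(z+\tilde W)\}.$$
Exchanging $W$ and $\tilde W$ shows that $Sb(x)=(x_d-h)\,\mathbb E\,g(x+W+\tilde W)$. The last expectation is nonnegative and equals one on $B_{R_0}$. Also, $b$ is supported in $B_{R_0+3}$ and $|b|\le(R_0+4)(1+|h|)$.

On $B_{R_0}$ we have $(1+|h|)\min(1,|x_d-h|)\le(R_0+2)|x_d-h|$. Since $(x_d-h)c=|x_d-h||c|$, it follows that
$$\int_{B_{R_0}}\min(1,|x_d-h|)\,d|c|\le(R_0+2)(R_0+4)\int_{B_{R_0+3}}|c*p|. \tag{11}$$

*Step 2: matching $f$ on $H$.* We construct a new $b$, supported in a fixed ball, with $|b|\le C\|f\|$ and $Sb=f$ on $H$. If $|h|>1$, take $b=0$.

Otherwise let $w^*$ maximize $w_d$ on $K$, and let $r_0$ be the radius of a ball contained in $K$. Consider the layers
$$K_j=\{w\in K:\ r_04^{-j-1}<w^*_d-w_d\le r_04^{-j}\},\qquad j\ge0 .$$
The convex hull of $w^*$ and the inscribed ball shows that $\mathbb P(W\in K_0)\ge1/C$. Contraction towards $w^*$ then gives $\mathbb P(W\in K_j)\ge4^{-jd}/C$. By (2), $|w-w^*|\le C2^{-j}$ on $K_j$.

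For functions on $\mathbb R^{d-1}$ define
$$A_jg(x')=\mathbb E\{g(x'+(W-w^*)')\mid W\in K_j\}.$$
For $0\le l\le 2d+1$, the operator $I-A_j$ has norm at most 2 on $C^l$, and norm at most $C2^{-j}$ from $C^{l+1}$ to $C^l$.

Put $g_0=f(\cdot,h)$ and $g_{j+1}=(I-A_j)g_j$. Use the second norm bound for the last $2d+1$ factors and the first for the others. This gives
$$\|g_j\|_\infty\le C2^{j}2^{-(2d+1)j}\|f\|=C4^{-jd}\|f\|.$$
The supports of the $g_j$ lie in a fixed ball, because $\sum_j2^{-j}<\infty$. Telescoping gives $g_0=\sum_jA_jg_j$. Define
$$b(z)=\frac{g_j(z'-(w^*)')}{\mathbb P(W\in K_j)}\qquad\text{if }\ r_04^{-j-1}<w^*_d-(z_d-h)\le r_04^{-j},$$
and $b(z)=0$ elsewhere. Then $|b|\le C\|f\|$, and $Sb(x',h)=\sum_jA_jg_j(x')=f(x',h)$.

*Step 3: proof of (10).* Since $\|p(\cdot+u)-p\|_1\le C|u|$, the function $Sb$ is Lipschitz with constant $C\|f\|$. Thus $f-Sb$ is bounded and Lipschitz, vanishes on $H$, and is supported in a fixed ball $B_{R_0}$. Therefore
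$$|f-Sb|\le C\|f\|\min(1,|x_d-h|)\,\mathbf 1_{B_{R_0}}.$$
Write $\int f\,dc=\int b\,(c*p)+\int(f-Sb)\,dc$ and apply (11). This proves (10).

*Step 4: the Gaussian.* Let $\beta$ be a smooth probability density supported in $B_1$, and write $\gamma_1=\int\gamma_1\,\beta(\cdot-a)\,da$. The derivatives of $\gamma_1$ up to order $2d+1$ are bounded by
$$C(1+|u|)^{2d+1}\gamma_1(u)\le C(\gamma_1*\mathbf 1_{B_1})(u).$$
Hence $\|\gamma_1\beta(\cdot-a)\|\le C(\gamma_1*\mathbf 1_{B_2})(a)$. Apply a translate of (10) to each piece and integrate over $a$. We obtain
$$|c*\gamma_1|\le C\gamma_1*\mathbf 1_{B_2}*\mathbf 1_{B_R}*|c*p|.$$
Enlarging $C$ and $R$ proves the lemma. ∎

### B. Approximate factorization

**Lemma 9.** *For all large $t$, $\gamma_t=\kappa_0*p+\eta_0$, where $\kappa_0\in L^1$ and*
$$\kappa_0(x)\ge\tfrac12e^{-|x|/t}\gamma_t(x),\qquad|\eta_0(x)|\le Ce^{-\delta(t+|x|)}\gamma_t(x).$$

*Proof.* Put $M(\zeta)=\mathbb Ee^{\zeta\cdot W}$ for $\zeta=a+i\xi\in\mathbb C^d$, and let $\langle a\rangle=\sqrt{1+|a|^2}$. Let $\mathbb E_a$ denote expectation under the density $e^{a\cdot w}p(w)/M(a)$. Let $w_a\in K$ maximize $a\cdot w$.

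*Step 1: a region without zeros.* The quantity
$$\lambda^d\int_Ke^{\lambda a\cdot(w-w_a)}dw=\int_{\lambda(K-w_a)}e^{a\cdot u}du$$
is nondecreasing in $\lambda>0$. Differentiating at $\lambda=1$ gives $\mathbb E_a\{a\cdot(w_a-W)\}\le d$. By (2) and $K\subset B_1$, there is $C_1\ge1$ with $\mathbb E_a|W-w_a|^2\le C_1/\langle a\rangle$. Consequently
$$\frac{|M(a+i\xi)|}{M(a)}\ge\mathbb E_a\cos(\xi\cdot(W-w_a))\ge\frac12\qquad\text{if }C_1|\xi|^2\le\langle a\rangle. \tag{12}$$
We also have $e^{-|a|}\le M(a)\le e^{|a|}$.

*Step 2: the factor.* Choose a smooth $\chi_0$ with values in $[0,1]$, equal to 1 on $(-\infty,\frac12]$ and to 0 on $[1,\infty)$. The function $\chi(a,\xi)=\chi_0(C_1|\xi|^2/\langle a\rangle)$ has bounded first derivatives. Define
$$I(x,a)=(2\pi)^{-d}\int\chi(a,\xi)\,\frac{e^{t\zeta\cdot\zeta/2-\zeta\cdot x}}{M(\zeta)}\,d\xi,\qquad\kappa_0(x)=I(x,x/t),$$
where $\zeta\cdot\zeta=\sum_j\zeta_j^2$. These functions are real, by the symmetry $\xi\mapsto-\xi$.

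Let $\Xi\sim N(0,I/t)$. For $a=x/t$,
$$\kappa_0(x)=\gamma_t(x)\,\mathbb E\{\chi(a,\Xi)/M(a+i\Xi)\}.$$
We have $|M(a+i\xi)/M(a)-1|\le|\xi|$ and $1-\chi\le\sqrt{2C_1}|\xi|$. Together with (12), these give $|\chi M(a)/M(a+i\xi)-1|\le C|\xi|$. Thus, uniformly in $x$,
$$\kappa_0(x)=\frac{\gamma_t(x)}{M(x/t)}\big(1+O(t^{-1/2})\big).$$
This proves integrability and the lower bound.

*Step 3: the remainder.* A Gaussian tail bound gives
$$\tau(a):=\mathbb P\big(C_1|\Xi|^2\ge\langle a\rangle/2\big)\le2^{d/2}e^{-t\langle a\rangle/(8C_1)}.$$
With $a=x/t$ held fixed, averaging over $W$ cancels the denominator in $I$:
$$\mathbb E\,I(x-W,x/t)=\gamma_t(x)\,\mathbb E\chi(x/t,\Xi)=\gamma_t(x)\big(1+O(\tau(x/t))\big). \tag{13}$$
On the other hand, $\kappa_0*p(x)=\mathbb E\,I(x-W,(x-W)/t)$. So we must control the dependence of $I$ on $a$.

By the Cauchy–Riemann equations and integration by parts, $\partial I/\partial a_j$ is the integral defining $I$ with $\chi$ replaced by $\partial_{a_j}\chi+i\partial_{\xi_j}\chi$. This factor is bounded and vanishes unless $\langle a\rangle/2\le C_1|\xi|^2\le\langle a\rangle$. Using (12), we get
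$$|\nabla_aI(x,a)|\le C\,e^{|a|}\,e^{|ta-x|^2/(2t)}\,\gamma_t(x)\,\tau(a).$$
Apply this bound at $x-w$, where $|w|\le1$, with $a$ on the segment from $x/t$ to $(x-w)/t$. On that segment,
$$|ta-(x-w)|\le1,\qquad|a|\le(|x|+1)/t,\qquad t\langle a\rangle\ge\tfrac12(t+|x|)-1 .$$
Also $\gamma_t(x-w)\le e^{|x|/t}\gamma_t(x)$. Combining these estimates with (13) gives
$$|\gamma_t(x)-\kappa_0*p(x)|\le Ce^{2|x|/t}e^{-(t+|x|)/(16C_1)}\gamma_t(x).$$
For large $t$ this is the required bound, with $\delta=1/(32C_1)$. ∎

### C. Conclusion

Put $\kappa=\kappa_0*\gamma_1$ and $\eta=\eta_0*\gamma_1$, so that $\gamma_{t+1}=\kappa*p+\eta$. By Lemma 8, condition (4) holds with
$$\psi=C|\eta_0|*\mathbf 1_{B_R}*\gamma_1.$$
Since $\mathbf 1_{B_R}*p\le\mathbf 1_{B_{R+1}}$, condition (5) follows from
$$|\eta_0|+2C|\eta_0|*\mathbf 1_{B_{R+1}}\le\kappa_0 .$$
By Lemma 9, the left side is at most a constant, independent of $t$, times $e^{-\delta(t+|x|)+(R+1)|x|/t}\gamma_t(x)$. For large $t$ this is below $\frac12e^{-|x|/t}\gamma_t(x)$ for all $x$. Lemma 6 now gives $p\succeq\gamma_{t+1}$. ∎

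## Appendix E. Proof of Theorem 3, Statement 2

We construct a split measure $c$ such that $c*p\ge0$ while $c*q$ is negative on an open set. Then $\|c*q\|_1>\int dc=\|c*p\|_1$, so $p\succeq q$ fails by Lemma 5.

After a linear change of variables and translations, assume that $q=\gamma_1$, that $w_d$ ranges over $[0,L]$ on $K$, and that the facet lies in $\{w_d=0\}$. Let $K_r=\{w':(w',r)\in K\}$, and let $\gamma$ be the standard Gaussian density on $\mathbb R^{d-1}$.

By convexity, $K_r$ contains a translate of $(1-r/L)K_0$, and the translation tends to zero with $r$. Together with compactness of $K$, this gives $|K_r\triangle K_0|\to0$ as $r\downarrow0$.

*Step 1: a pattern invisible near the facet.* The entire function $s\mapsto\int_{K_0}e^{-sw_1}dw'$ has exponential type. It is positive on the real axis and tends to zero along the imaginary axis. By Hadamard's theorem, a zero-free function of exponential type has the form $e^{b_0+b_1s}$, and no such function has both properties. So there is a zero $a+i\xi$, with $\xi\ne0$. Set
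$$f(x')=e^{ax_1}\big(1+2e^{\xi^2/2}\cos\xi x_1\big).$$
Then
$$f*\mathbf 1_{K_r}(y')=e^{ay_1}\Big[\int_{K_r}e^{-aw_1}dw'+2e^{\xi^2/2}\operatorname{Re}\Big(e^{i\xi y_1}\int_{K_r}e^{-(a+i\xi)w_1}dw'\Big)\Big].$$
As $r\downarrow0$, the first integral has a positive limit and the second tends to zero. Hence there is $\delta\in(0,L)$ such that $f*\mathbf 1_{K_r}\ge0$ for $0\le r\le\delta$.

In contrast,
$$f*\gamma(y')=e^{ay_1+a^2/2}\big(1+2\cos\xi(y_1+a)\big)$$
is negative at some point $y'_0$.

*Step 2: truncation.* Let $D$ be the diameter of $K$. Define $f_R=f$ on $\{|x'|\le R\}$, $f_R=|f|$ on $\{R<|x'|\le R+D\}$, and $f_R=0$ elsewhere.

On any set of diameter at most $D$, either $f_R\ge f$ throughout or $f_R\ge0$ throughout. Hence $f_R*\mathbf 1_{K_r}\ge0$ for $0\le r\le\delta$. By dominated convergence, we can fix $R$ so that $f_R*\gamma(y'_0)<0$.

*Step 3: masking the other sections.* Let $c$ consist of the density $f_R$ on the hyperplane $\{x_d=0\}$, together with the density $\Lambda\mathbf 1_{\{|x'|\le R'\}}$ on $\{x_d=\delta/2\}$, where $\Lambda>0$. This measure is split by $\{x_d=0\}$.

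The contribution of $f_R$ to $c*p(y)$ is bounded. It can be negative only when $\delta<y_d\le L$ and $y'$ lies in a fixed bounded set. If $R'$ is large, the second contribution at all such points equals $\Lambda|K_{y_d-\delta/2}|/|K|$, which is at least a positive constant times $\Lambda$. Thus $c*p\ge0$ for large $\Lambda$.

Finally, as $y_d\to-\infty$,
$$c*q(y'_0,y_d)=\frac{e^{-y_d^2/2}}{\sqrt{2\pi}}\Big(f_R*\gamma(y'_0)+O(e^{\delta y_d/2})\Big),$$
which is eventually negative. Since $c*q$ is continuous, it is negative on an open set. ∎
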